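# Randomized Minimal I-MAPs for Posterior Approximation without Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian learning of a directed acyclic graph (DAG) matters most when samples are scarce and many graphs remain plausible. Minimal I-MAP MCMC simplifies this task by keeping one DAG for each ordering of the $p$ variables, selected by conditional independence (CI) tests. Its approximation guarantee needs more samples than variables, strong faithfulness, and two assumptions on the posterior itself, and it excludes the standard BGe prior. We remove these requirements by randomizing the tests and then fixing their outcomes. We assume instead that each vertex has fewer than $p^{1/20}$ ancestors and descendants. In a modular model, the error for any given bounded feature then vanishes as $p$ grows, for every sample size $n$ and without Gaussianity. For the BGe prior and bounded degrees, the expected total variation error is $O(\sqrt{\log p/n}+p^{-1/4})$. A variant with polynomial cost allows arbitrary structural priors, and no method that keeps one DAG per ordering succeeds in general with $n=o(\log p)$. Under strong faithfulness, we also obtain the original bound from fewer assumptions and with the optimal exponent.

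## 1. Introduction

A *Bayesian network* describes the dependencies among $p$ variables by a DAG. In applications such as gene regulation, the number $n$ of observations is far below $p$. The data then leave the DAG uncertain, and one asks for posterior probabilities of its features. These are usually estimated by Markov chain Monte Carlo (MCMC), either over DAGs (Madigan & York, 1995) or over permutations of the vertices (Friedman & Koller, 2003). The second approach tends to mix better, but its cost per step is exponential in the maximum indegree.

Agrawal, Broderick and Uhler (2018) avoid this cost by attaching a single DAG to each permutation, its empirical *minimal I-MAP*. Their main result, Theorem 3.2, bounds the resulting error in the posterior mean of a feature $|f|\le M$ by
$$2C_1Mp^2(n-p)\exp\{-C_2r^2(n-p)\},\tag{1}$$
where $r$ is a lower bound on all nonzero partial correlations. The proof shows that the CI tests are all correct with high probability. It therefore applies only when the data and the ordering essentially determine the DAG. With continuous priors on the edge weights, this can take order $p^2$ samples (Proposition 6.1).

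In this paper, we show that the reduction can be accurate even though many tests are wrong. The DAGs we consider have many topological orders, and two such orders rarely call for the same test. If the tests are randomized, averaging over permutations thus also averages over the randomization, although each test is performed only once. In this way one fixed table of test outcomes can represent a diffuse posterior.

Section 2 reviews the model and earlier work. Section 3 states our main theorem and a sharp form of (1). Section 4 gives a version with inexpensive tests, explicit weights and arbitrary structural priors, and Section 5 describes the corresponding sampler. Section 6 contains lower bounds. All proofs are in the appendices.

## 2. Preliminaries and Related Work

### 2.1 Bayesian Networks

For a DAG $G$ on $[p]$, let $S_j$ be the parent set of $j$. Let $\mathcal L(G)$ be the set of topological orders of $G$, and put $\ell(G)=|\mathcal L(G)|$. For a permutation $\pi$, let $U_j(\pi)$ be the set of vertices preceding $j$.

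A Gaussian network satisfies $X_j=\sum_{i\in S_j}\beta_{ij}X_i+\sigma_j\epsilon_j$ with independent standard normal $\epsilon_j$. We write $\Sigma$ for its covariance and $\Sigma_{AB\mid F}$ for a conditional covariance. The partial correlations are $\rho_{ij\mid F}$, and their Fisher transforms are $z_{ij\mid F}=\operatorname{artanh}\rho_{ij\mid F}$. The data $D$ form an $n\times p$ matrix with i.i.d. rows. A hat on any of these quantities means that it is computed from $\hat\Sigma=D^\top D/n$. Throughout, $C$ and $p_0$ are absolute constants, and $C$ may change from line to line.

### 2.2 Bayesian Inference for DAG Models

We use a joint prior
$$\mathbb P(\pi,G)\propto\psi(G)\,\mathbf 1\{\pi\in\mathcal L(G)\},\qquad\psi\ge0.\tag{2}$$
The choice $\psi(G)=\mathbb P(G)/\ell(G)$ produces any desired prior on DAGs. The parameters and data depend on $\pi$ only through $G$, so $\pi$ is uniform on $\mathcal L(G)$ given $(G,D)$. The model is *modular* if $\psi(G)=\prod_j\psi_j(S_j)$ and $\mathbb P(D\mid G)=\prod_jm_j(S_j;D)$. This is the setting of order MCMC, for continuous or discrete data.

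The *BGe prior* (Geiger & Heckerman, 2002) with scale matrix $aI$ and $a+p-1$ degrees of freedom makes the following variables independent given $G$:
$$a\sigma_j^{-2}\sim\chi^2_{a+|S_j|},\qquad \xi_{ij}:=\sqrt a\,\beta_{ij}/\sigma_j\sim N(0,1)\quad(i\in S_j).\tag{3}$$
Other multiples of the identity correspond to rescaling the data.

Given the outcomes of CI tests, the minimal I-MAP $\hat G_\pi$ contains $i\to j$ when $i\in U_j(\pi)$ and the independence of $X_i$ and $X_j$ given $X_{U_j(\pi)\setminus i}$ was rejected. Agrawal et al. (2018) approximate the posterior by
$$\hat{\mathbb P}(G\mid D)=\sum_\pi\mathbf 1\{\hat G_\pi=G\}\,\mathbb P(\pi\mid D).\tag{4}$$
To prove (1), they assume that all nonzero partial correlations are almost surely bounded away from $0$ and $\pm1$. This fails under (3). They also assume that $\hat G_\pi$ is sufficient for $G$ given $(\pi,D)$, and that $\hat G_\pi$ is independent of the event that it is correct. These two assumptions let them state (1) for each dataset. We make neither, and we measure
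$$\mathrm{err}=\mathbb E\,\big\|\mathbb P(\cdot\mid D)-\hat{\mathbb P}(\cdot\mid D)\big\|_{TV}.$$
The expectation is over data from the model and over any randomization of the tests. The expected supremum of the error over all features $|f|\le M$ is $2M\,\mathrm{err}$, and Markov's inequality gives statements with high probability.

Later work has taken several directions. Cao et al. (2019) and Zhou & Chang (2023) prove high-dimensional posterior concentration under minimum signal conditions. Greenberg et al. (2026) bound the error of restricting the search space of order MCMC in terms of the omitted posterior mass. Nikzad & Koivisto (2025) prune parent sets with a total variation guarantee, keeping many DAGs per order. Kumar et al. (2025, 2026) sample sparse regression posteriors without a minimum signal condition when the design is nearly isotropic. We know of no earlier high-dimensional guarantee for one DAG per permutation that holds without a signal condition.

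## 3. Reduction to Randomized Minimal I-MAPs

We keep the rule that defines $\hat G_\pi$ and change only the tests. For each vertex $j$ and each $U\subseteq[p]\setminus j$, let $q_j(\cdot\mid U)$ be a distribution on subsets of $U$, depending on $D$. Draw
$$\hat S(j,U)\sim q_j(\cdot\mid U)$$
once, independently over the pairs $(j,U)$. The test for the ordered pair $(i,j)$ given $U\setminus i$ rejects exactly when $i\in\hat S(j,U)$. We call this collection of outcomes the *table*. Given the table, $\pi\mapsto\hat G_\pi$ is a deterministic map, and the parents of $j$ in $\hat G_\pi$ are $\hat S(j,U_j(\pi))$.

In a modular model, the tests are *calibrated* if $q_j$ equals
$$q_j^*(S\mid U)\propto\psi_j(S)\,m_j(S;D),\qquad S\subseteq U,$$
defined arbitrarily if all these terms vanish. Each test then rejects with the posterior probability of its arrow, given that $U$ is the set of predecessors of $j$.

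**Assumptions 3.1.**

(a) With prior probability at least $1-\eta$, every vertex of $G$ has at most $d$ neighbors and fewer than $b$ ancestors and descendants in total. Here $1\le d\le b\le p^{1/20}$.

(b) The network is Gaussian, and its parameters follow (3) with $a\ge3$.

We discuss these assumptions in Appendix B. They place no bound on partial correlations or on the eigenvalues of $\Sigma$. Our main result is the following.

**Theorem 3.2.** *Consider a modular model, calibrated tests, and the approximation (4).*

*(i) Under Assumption 3.1(a), for every $n$ and every feature $|f|\le M$,*
$$\mathbb E\,\big|\mathbb E_{\mathbb P(G\mid D)}f(G)-\mathbb E_{\hat{\mathbb P}(G\mid D)}f(G)\big|\le CM\sqrt{\eta+b/p}.$$

*(ii) Under Assumptions 3.1(a) and (b),*
$$\mathrm{err}\le C\Big(\eta+d^4\sqrt{\frac{a\log p}{n}}+p^{-1/4}\Big).$$

Part (i) covers discrete networks, an extension that Agrawal et al. left open. Part (ii) says that a single table serves all features at once. For the sparsity prior $\psi(G)=(c/p)^{|G|}$, where $|G|$ counts arrows and $a,c$ are fixed, it gives $\mathrm{err}\to0$ as $p\to\infty$ whenever $n/\log^9p\to\infty$.

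Randomization costs at most a factor of two when a signal gap is present. In that case the bound (1) can itself be sharpened.

**Theorem 3.3.** *Consider a Gaussian network with arbitrary priors and $n\ge p$. Suppose that, almost surely, $|\rho_{ij\mid U_j(\pi)\setminus i}|\ge r$ for every arrow $i\to j$ of $G$, where $0<r<1$. Put $t=\frac12\operatorname{artanh}r$. The tests that reject when $|\hat z|\ge t$ give*
$$\mathrm{err}\le\binom p2(\cosh t)^{-(n-p)}\le\binom p2e^{-r^2(n-p)/8}.$$
*In a modular model, calibrated tests satisfy twice this bound. The exponent is optimal: for each $r$ there is such a prior with $p=2$ for which every map $\pi\mapsto\hat G_\pi$ in (4) has $\mathrm{err}\ge(\cosh t)^{-n-o(n)}$.*

Theorem 3.2 rests on a bound for the number of table entries that two orders share. Put
$$J(\pi,\pi')=\{j:U_j(\pi)=U_j(\pi')\}.$$
A *window* of $\pi$ is a set of consecutive vertices of $\pi$ that contains the first or the last vertex, or has at least $p^{2/9}$ elements.

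**Lemma 3.4.** *Let $p\ge p_0$, let $G$ satisfy the bounds in Assumption 3.1(a), and let $\pi\in\mathcal L(G)$. Suppose that $\kappa_j\ge1$ and $1\le\lambda\le p^{1/3}$ satisfy $\prod_{j\in I}\kappa_j\le\lambda^{|I|}$ for every window $I$. If $\pi'$ is uniform on $\mathcal L(G)$ and $J=J(\pi,\pi')$, then*
$$\mathbb E\Big[\mathbf 1\{J\ne\emptyset\}\prod_{j\in J}\kappa_j\Big]\le\frac{Cb\lambda}{p}.$$

We combine this lemma with a truncated second moment argument of the kind used in channel resolvability (Han & Verdú, 1993) and importance sampling (Chatterjee & Diaconis, 2018). Overlaps of unconstrained permutations, viewed as paths in the hypercube, were analyzed by Fill & Pemantle (1993). Here the paths must respect an unknown DAG, and a single weight $\kappa_j$ can far exceed $p$.

## 4. Bayesian Inference on Randomized Minimal I-MAPs

Both the calibrated tests and the weights $\mathbb P(\pi\mid D)$ involve sums over parent sets. In this section we avoid these sums and drop modularity.

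Fix $L\ge\log p$ and put $\nu=n/L$, $m=\lceil\sqrt\nu\rceil$ and $u=16\sqrt{m/\nu}$. The *fast tests* for $(j,U)$ have three steps.

1. Starting from $F=\emptyset$, repeatedly add the element of $U$ that most decreases $\hat\Sigma_{jj\mid F}$, until $|F|=\min(m,|U|)$.
2. Set $K_j(U)=\{i\in F:|\hat z_{ij\mid F\setminus i}|>2u\}$.
3. Draw $\hat S(j,U)$ from
$$q_j(\cdot\mid U)=\tfrac12\,\delta_{K_j(U)}+\tfrac12\,\mathrm{Unif}\{S\subseteq U:|S|\le d\}.\tag{5}$$

If $u>1/10$, we skip the first two steps and take $K_j(U)=\emptyset$.

For any choice of the $q_j$, write $q(G\mid\pi)=\prod_jq_j(S_j\mid U_j(\pi))$ and define
$$\hat{\mathbb P}(G\mid D)\propto\sum_\pi\mathbf 1\{\hat G_\pi=G\}\,w(\pi),\qquad w(\pi)=\frac{\psi(\hat G_\pi)\,\mathbb P(D\mid\hat G_\pi)}{q(\hat G_\pi\mid\pi)}.\tag{6}$$
If all weights vanish, $\hat{\mathbb P}$ is arbitrary. For calibrated tests, (6) is exactly (4). For deterministic tests the denominator is one, and $w$ is the score in Algorithm 1 of Agrawal et al. (2018), with $\psi$ as their prior. The upper bounds of Theorem 3.3 hold for (6) as well (Appendix C.3).

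**Theorem 4.1.** *Let Assumptions 3.1 hold, with $\psi$ not necessarily modular. Use the fast tests and the approximation (6).*

*(i) With $L=\log p$,*
$$\mathrm{err}\le C\Big(\eta+d^3\sqrt a\,\log(2b)\Big(\frac{\log p}{n}\Big)^{1/5}+p^{-1/4}\Big).$$

*(ii) Suppose instead that each permutation receives its own independent table, again drawn only once. Let $\nu=C_0a^3d^{13}$ for a sufficiently large absolute constant $C_0$, and let $L=n/\nu$. If $n\ge\nu\log p$, then*
$$\mathrm{err}\le C\big(\eta+e^{-n/\nu}+e^{-\sqrt p}\big).$$

Part (ii) still keeps one DAG per permutation. It recovers exponential decay in $n$, down to $\eta+e^{-\sqrt p}$, without any signal gap. Part (i) is better suited to MCMC, because neighboring permutations share all but two parent sets.

## 5. Randomized Minimal I-MAP MCMC

The table has exponentially many entries, but a sampler needs only those it visits.

**Algorithm 1.** Start at a permutation $\pi$ with $w(\pi)>0$ and repeat the following steps.

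1. With probability $1/2$, put $\pi'=\pi$. Otherwise obtain $\pi'$ by a uniformly chosen adjacent transposition.
2. For the two transposed vertices, look up $\hat S(j,U_j(\pi'))$. If an entry is new, draw it with the fast tests and store it.
3. Move to $\pi'$ with probability $\min\{1,w(\pi')/w(\pi)\}$, and record the current minimal I-MAP.

**Proposition 5.1.** *Given the table, Algorithm 1 is reversible with respect to $w$, and at stationarity the recorded DAG has law (6). The chain is ergodic if $\psi>0$. Once $\hat\Sigma$ is computed, an iteration takes $O(p^3)$ arithmetic operations and one evaluation of $\psi$, whatever the indegree.*

As in order MCMC, the choice $\psi=\mathbb P(G)/\ell(G)$ makes this evaluation include a count of linear extensions.

## 6. Lower Bounds

Both priors below use (3) with $a\ge3$, and both satisfy Assumption 3.1(a) with $\eta=0$ when $p$ is large. The first result shows that Theorem 3.2 holds in a regime where the DAG cannot be recovered, even from the correct order.

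**Proposition 6.1.** *Let $\psi(G)=1$ if every arrow of $G$ joins a pair $\{2i-1,2i\}$, and $\psi(G)=0$ otherwise. Every estimator $\tilde G(\pi,D)$ satisfies*
$$\mathbb P(\tilde G=G)\le\exp\Big(-\frac{\lfloor p/2\rfloor}{7\sqrt n}\Big).$$

The second result shows that the sample size $n\asymp\log p$ in Theorem 4.1(ii) has the optimal order for bounded $a$ and $d$.

**Proposition 6.2.** *For $p$ divisible by $6$, there is a prior with $d=5$ and $b=32$ under which every data-dependent approximation supported on at most $p!$ DAGs has $\mathrm{err}\ge1-Cn/\log p$.*

## 7. Concluding Remarks

We have shown that one DAG per permutation can represent a posterior that is far from concentrated. For bounded degrees, logarithmically many samples suffice and are in general necessary, and no faithfulness condition is needed.

Our bounds are averages under the Bayesian model, and their constants are large and not optimized. Assumption 3.1(a) has no counterpart in (1), and it would be useful to relax it to allow hubs. Like (1), our results concern the target distribution. We prove no mixing time bound for Algorithm 1 and have not evaluated it empirically.

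## References

Agrawal, R., Broderick, T., and Uhler, C. (2018). Minimal I-MAP MCMC for scalable structure discovery in causal DAG models. *ICML*. arXiv:1803.05554.

Björner, A. and Wachs, M. (1989). $q$-Hook length formulas for forests. *J. Combin. Theory A*, 52.

Cao, X., Khare, K., and Ghosh, M. (2019). Posterior graph selection and estimation consistency for high-dimensional Bayesian DAG models. *Ann. Statist.*, 47.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.*, 28.

Das, A. and Kempe, D. (2011). Submodular meets spectral. *ICML*.

Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, I.

Fill, J. and Pemantle, R. (1993). Percolation, first-passage percolation and covering times for Richardson's model on the $n$-cube. *Ann. Appl. Probab.*, 3.

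Friedman, N. and Koller, D. (2003). Being Bayesian about network structure. *Machine Learning*, 50.

Geiger, D. and Heckerman, D. (2002). Parameter priors for directed acyclic graphical models and the characterization of several probability distributions. *Ann. Statist.*, 30.

Greenberg, M., Campbell, K., and Craiu, R. (2026). Restricted search space graph MCMC via birth-death processes. arXiv:2604.10863.

Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory*, 39.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures Algorithms*, 24.

Kumar, S., Sarkar, P., Tian, K., and Zhu, Y. (2025). Spike-and-slab posterior sampling in high dimensions. arXiv:2503.02798.

Kumar, S., Sarkar, P., Tian, K., and Zhu, Y. (2026). High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873.

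Madigan, D. and York, J. (1995). Bayesian graphical models for discrete data. *Int. Statist. Rev.*, 63.

Mauchly, J. (1940). Significance test for sphericity of a normal $n$-variate distribution. *Ann. Math. Statist.*, 11.

Misra, S., Vuffray, M., and Lokhov, A. (2020). Information theoretic optimal learning of Gaussian graphical models. *COLT*.

Nikzad, D. and Koivisto, M. (2025). Scaling up Bayesian DAG sampling. Preprint.

Stanley, R. (1986). Two poset polytopes. *Discrete Comput. Geom.*, 1.

Truong, T. and Zani, M. (2019). Sharp large deviations for empirical correlation coefficients. arXiv:1909.05570.

Zhou, Q. and Chang, H. (2023). Complexity analysis of Bayesian learning of high-dimensional DAG models and their equivalence classes. *Ann. Statist.*, 51.

## A. CI Testing for Gaussian Data

Let $A$ and $B$ be positive definite $2\times2$ matrices whose correlations have Fisher transforms $z_A$ and $z_B$. Then
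$$\cosh(z_A-z_B)\le\frac{\operatorname{tr}(B^{-1}A)}{2\sqrt{\det(B^{-1}A)}}.\tag{7}$$
To see this, rescale so that both determinants are one and both diagonal entries of $B$ equal $\cosh z_B$. The diagonal entries of $A$ are then $e^{\pm x}\cosh z_A$ for some $x$. The right side of (7) becomes $\cosh x\cosh z_A\cosh z_B-\sinh z_A\sinh z_B$, and $\cosh x\ge1$.

The next lemma combines (7) with the classical law of the sphericity statistic (Mauchly, 1940). For the corresponding asymptotics, see Truong & Zani (2019).

**Lemma A.1.** *If $n\ge|F|+2$ and $t>0$, then for every $\Sigma$,*
$$\mathbb P\big(|\hat z_{ij\mid F}-z_{ij\mid F}|\ge t\mid\Sigma\big)\le(\cosh t)^{-(n-|F|-1)}.$$

*Proof.* Let $A$ and $B$ be the sample and population covariances of $(X_i,X_j)$ given $X_F$. The matrix $nB^{-1/2}AB^{-1/2}$ is standard Wishart with $k=n-|F|$ degrees of freedom. Write its eigenvalues as $x(1\pm y)$ with $0\le y<1$. By the Wishart eigenvalue density, $y$ has density proportional to $y(1-y^2)^{(k-3)/2}$. The right side of (7) is $(1-y^2)^{-1/2}$, which is at least $\cosh t$ with probability $(\cosh t)^{-(k-1)}$. ∎

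For the analysis of calibrated tests we also use *exhaustive tests*. They are defined like the fast tests, except that $m=d$ and $F$ minimizes $\hat\Sigma_{jj\mid F}$ over subsets of $U$ of size at most $d$. The next proof adapts the analysis of best subset regression by Misra et al. (2020) and that of forward selection by Das & Kempe (2011).

**Lemma A.2.** *Let Assumption 3.1(b) hold, and condition on $(\pi,G)$, where $G$ satisfies the bounds in Assumption 3.1(a). Suppose $p\ge3$, $m\ge d$ and $u\le1/10$. There are an event $\mathcal R$ of probability at least $1-4e^{-L}$ and a random set $\mathcal B\subseteq[p]$ such that:*

1. *On $\mathcal R$, we have $K_j(U_j(\pi))=S_j$ for all $j\notin\mathcal B$.*
2. *$\mathbb P(j\in\mathcal B)\le\mu$ for every $j$.*
3. *The events $\{j\in\mathcal B\}$ can be split into $\Lambda$ classes, each consisting of mutually independent events.*

*For exhaustive tests, $\mu=Cd^2\sqrt{a/\nu}$ and $\Lambda=d^2$. For fast tests, $\mu=Cd^{3/2}\sqrt a\,\nu^{-1/5}$ and $\Lambda=b^2$.*

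*Proof.* **The event $\mathcal R$.** The singular values of an $n\times s$ standard Gaussian matrix lie within $\sqrt s+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson & Szarek, 2001). Take $x=2\sqrt{sL}$ and sum over the at most $p^s$ sets of each size $s\le3m$. With probability at least $1-4e^{-L}$,
$$(1-u)\Sigma_{HH}\preceq\hat\Sigma_{HH}\preceq(1+u)\Sigma_{HH}\quad\text{whenever }|H|\le3m.$$
Call this event $\mathcal R$. The inequalities pass to Schur complements. By (7), every partial correlation within such a set $H$ then satisfies
$$|\hat z-z|\le\operatorname{artanh}u\le2u.\tag{8}$$
The same holds when one of the two variables is a linear combination of variables in $H$.

**Weak parents.** Fix $j$ and write $S=S_j$, $U=U_j(\pi)$ and $R(F)=\hat\Sigma_{jj\mid F}$. For $i\in S$ put
$$Y_i=a\sigma_i^{-2}+\sum_{l\ne j:\ i\to l}\xi_{il}^2.$$
Then $Y_i$ is independent of $\xi_{ij}$, and $\mathbb EY_i\le a+d$. Since $U$ is closed under taking ancestors,
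$$1/\Sigma_{ii\mid U\setminus i}=\sigma_i^{-2}+\sum_{l\in U:\ i\to l}\beta_{il}^2/\sigma_l^2\le Y_i/a.$$
Consequently, whenever $S\subseteq H\subseteq U$,
$$\Sigma_{ii\mid H\setminus i}\ge\frac a{Y_i},\qquad|\sinh z_{ij\mid H\setminus i}|=\frac{|\beta_{ij}|\,\Sigma_{ii\mid H\setminus i}^{1/2}}{\sigma_j}\ge\frac{|\xi_{ij}|}{\sqrt{Y_i}}.\tag{9}$$
Call $i$ *weak* if $|\xi_{ij}|\le5u\sqrt{Y_i}$. The probability that $j$ has a weak parent is at most $5du\sqrt{a+d}$. Since $\sinh4u\le5u$, a parent that is not weak has $|z_{ij\mid H\setminus i}|>4u$.

We claim that $K_j(U)=S$ on $\mathcal R$ if no parent is weak and
$$R(F)\le(1+u^2)R(S).\tag{10}$$
Put $H=F\cup S$. Given $X_S$, every linear combination of $X_{H\setminus S}$ is uncorrelated with $X_j$. So (8) gives $R(H)\ge(1-u^2)R(S)$. If some $i$ lies in $S\setminus F$, then
$$\cosh^2\hat z_{ij\mid H\setminus i}=\frac{R(H\setminus i)}{R(H)}\le\frac{R(F)}{R(H)}\le\frac{1+u^2}{1-u^2}.$$
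This forces $|\hat z_{ij\mid H\setminus i}|\le2u$, contradicting (8). Hence $S\subseteq F$. By (8) again, the threshold $2u$ keeps all parents and nothing else.

**Exhaustive tests.** Here (10) always holds. Let $\mathcal B$ consist of the vertices with a weak parent. The vectors $\omega_i=(\sigma_i,(\xi_{il})_l)$ are independent, and $\{j\in\mathcal B\}$ depends only on those with $i\in S_j$. A vertex shares a parent with at most $d(d-1)$ others, so greedy coloring gives $\Lambda=d^2$.

**Fast tests.** If $S=\emptyset$ or $F=U$, then (10) holds. Otherwise consider a forward step from a set $F'$ with $S'=S\setminus F'\ne\emptyset$. Let $\Delta$ be the decrease of $R$ in this step, and put $v=\hat\Sigma_{S'j\mid F'}$ and $Q=\hat\Sigma_{S'S'\mid F'}$. The greedy choice gives $v_i^2\le\Delta Q_{ii}$ for each $i\in S'$. On $\mathcal R$, using (9),
$$R(F')-R(S)\le v^\top Q^{-1}v\le\Delta\operatorname{tr}(Q)\operatorname{tr}(Q^{-1})\le\Gamma\Delta,\qquad\Gamma:=2\sum_{i\in S}\Sigma_{ii}\sum_{i\in S}\frac{Y_i}a.$$
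The positive part of $R(F')-R(S)$ thus shrinks by a factor $e^{-1/\Gamma}$ at every step, and
$$R(F)-R(S)\le e^{-m/\Gamma}R(\emptyset)\le2e^{-m/\Gamma}(\Sigma_{jj}/\sigma_j^2)R(S).$$
So (10) holds provided that
$$\Sigma_{jj}/\sigma_j^2\le\nu\qquad\text{and}\qquad\Gamma\le m/(2\log\nu).\tag{11}$$
Let $\mathcal B$ consist of the vertices that have a weak parent or violate (11).

On every DAG, $\mathbb E\Sigma_{jj}=a/(a-2)\le3$. This follows by induction along $\pi$ from
$$\mathbb E\Sigma_{jj}=\frac a{a+|S|-2}\Big(1+\frac1a\sum_{i\in S}\mathbb E\Sigma_{ii}\Big).$$
Likewise $\mathbb E[\Sigma_{jj}/\sigma_j^2]\le1+d$, and Cauchy–Schwarz gives $\mathbb E\sqrt\Gamma\le Cd^{3/2}$. By Markov's inequality,
$$\mathbb P(j\in\mathcal B)\le5du\sqrt{a+d}+\frac{1+d}\nu+Cd^{3/2}\sqrt{\frac{\log\nu}m}\le Cd^{3/2}\sqrt a\,\nu^{-1/5}.$$
The event $\{j\in\mathcal B\}$ depends only on the $\omega_i$ for which $i$ is $j$ or an ancestor of $j$. Each vertex shares such an $i$ with fewer than $b^2$ others, so $\Lambda=b^2$ classes suffice. ∎

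Call a set $I$ *crowded* if $|\mathcal B\cap I|>|I|/(12d)$. There are at most $p^d$ subsets of $U_j(\pi)$ of size at most $d$. Hence, on $\mathcal R$, the distribution (5) satisfies
$$\prod_{j\in I}\frac1{q_j(S_j\mid U_j(\pi))}\le2^{|I|}p^{d|\mathcal B\cap I|}\le(2p^{1/12})^{|I|}\quad\text{if $I$ is not crowded.}\tag{12}$$

**Lemma A.3.** *In the setting of Lemma A.2, suppose $p\ge p_0$ and $\mu\le1/(48d)$. A fixed set $I$ is crowded with probability at most $\exp\{-|I|/(128b^4)\}$. The probability that some window is crowded is at most $Cd\mu\log(2d\Lambda)+1/p$.*

*Proof.* A sum of $N$ indicators that split into $\Lambda$ classes of independent variables exceeds its mean by $x$ with probability at most $\exp\{-2x^2/(\Lambda N)\}$ (Janson, 2004, Theorem 2.1). Taking $x=|I|/(16d)$ and using $d^2\Lambda\le b^4$ proves the first claim. Since $b^4\le p^{1/5}$, the windows of size at least $p^{2/9}$ contribute at most $1/p$ in total.

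If an initial window with size in $[2^k,2^{k+1})$ is crowded, then the first $\min(p,2^{k+1})$ vertices include more than $2^k/(12d)$ members of $\mathcal B$. This count has mean at most $2^{k+1}\mu\le2^k/(24d)$. By Cauchy–Schwarz over the classes, its variance is at most $2^{k+1}\Lambda\mu$. The inequalities of Markov and Chebyshev therefore bound the probability by $Cd\mu\min\{1,d\Lambda2^{-k}\}$. Sum over $k\ge0$, and treat final windows in the same way. ∎

## B. Discussion of the Assumptions

Assumption 3.1(a) ensures that the order is uncertain even when $G$ is known. Some condition of this type is needed. If the prior permits only one order, then (4) is a point mass, however diffuse the posterior is.

The assumption holds for $\psi(G)=(c/p)^{|G|}$ when $0<c\le(\log p)/25$ and $p$ is large. Given $\pi$, the arrows are independent and have probability at most $c/p$. Put $d=\lceil e^2c+2\log p\rceil$. A vertex has $d$ or more neighbors with probability at most $c^d/d!\le p^{-2}$.

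Next, reveal the descendants of a vertex in the order $\pi$, counting the vertex itself. The current count $N$ increases with probability at most $cN/p$ per step. Hence the mean of $N(N+1)\cdots(N+d-1)$ grows by a factor of at most $1+cd/p$ per step. The final count satisfies $\mathbb EN^d\le d!\,e^{cd}$, so $\mathbb P(N\ge de^{c+1})\le p^{-2}$. Ancestors are symmetric. We may thus take $b=\lceil2de^{c+1}\rceil$ and $\eta=3/p$.

## C. Proofs

### C.1 Proof of Lemma 3.4

Write $\ell(P)$ for the number of linear extensions of a poset $P$, and give subsets the induced order. Part (i) below is a one-element relative of the inequality of Björner & Wachs (1989) and may be known; we include a proof.

**Lemma C.1.** *Let $P$ have $N$ elements, each comparable with at most $b$ elements, itself included.*

*(i) For every $x\in P$, we have $\ell(P\setminus x)\le(b/N)\,\ell(P)$.*

*(ii) Let $A$ be a down-set with complement $B$. If the integer $k\ge0$ satisfies $k\le\min\{|A|,|B|,\sqrt N/(2b)\}$, then $\ell(A)\ell(B)\le2^{1-k}\ell(P)$.*

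*Proof.* (i) The order-preserving maps $P\to[0,1]$ form a polytope of volume $\ell(P)/N!$ (Stanley, 1986). Let $y$ be uniform on the polytope of $P\setminus x$. Let $P_-$ and $P_+$ be the sets of elements strictly below and strictly above $x$. Put $y_-=\max_{P_-}y$ and $y_+=\min_{P_+}y$, with values $0$ and $1$ for empty sets. Then $y_-\le y_+$, and integrating over the coordinate of $x$ gives
$$\ell(P)=N\,\ell(P\setminus x)\,\mathbb E(y_+-y_-).$$

Condition on the coordinates outside $P_-$. Since $P_-$ is a down-set, the feasible region for its coordinates is mapped into itself by multiplication by any $s\in[0,1]$. Comparing volumes gives $\mathbb P(y_-\le sy_+)\ge s^{|P_-|}$ under this conditioning. Integrating over $s$ and averaging yields
$$\mathbb Ey_-\le|P_-|\,\mathbb E(y_+-y_-).$$
By symmetry, $\mathbb E(1-y_+)\le|P_+|\,\mathbb E(y_+-y_-)$. Adding these bounds and $\mathbb E(y_+-y_-)$ gives $1\le b\,\mathbb E(y_+-y_-)$, which proves (i).

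(ii) Reversing the order if necessary, assume $|B|\ge N/2$. Draw independent uniform linear extensions of $A$ and $B$. By (i), a given element of $B$ occupies a given position with probability at most $b/|B|$. So the expected number of comparable pairs between the last $k$ elements of $A$ and the first $k$ elements of $B$ is at most $k^2b^2/|B|\le1/2$.

For at least half of the pairs of extensions, there is thus no such comparable pair. For each of them, all $\binom{2k}k\ge2^k$ interleavings of the two segments give linear extensions of $P$. These extensions are distinct, since restriction to $A$ and $B$ recovers the pair. ∎

We now prove Lemma 3.4. Let $P$ be the ancestor order of $G$, and relabel the vertices so that $\pi$ is the identity. Put
$$g=\lceil p^{3/5}\rceil,\qquad h=\lceil p^{2/9}\rceil,\qquad k=\lfloor\sqrt g/(2b)\rfloor\ge p^{1/4}/2-1.$$
We have $j\in J$ exactly when $\pi'$ fixes $j$ and maps $[j-1]$ to itself. Hence $\pi'$ maps each maximal interval of $[p]\setminus J$ to itself. Let $I_1,\dots,I_s$ be those of these intervals that have length at least $g$, in increasing order. Let $W$ be the complement of their union.

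The set $W$ contains $J$ and determines $I_1,\dots,I_s$. It has $s'=\max(s-1,0)$ *interior* components, meaning maximal intervals that contain neither $1$ nor $p$. Every component is a window or is an interior component contained in a window of size $h$. Therefore
$$\prod_{j\in J}\kappa_j\le\prod_{j\in W}\kappa_j\le\lambda^{|W|+hs'}.\tag{13}$$

Next we count the $\pi'$ that produce a given $W$ of size $t$. Such a $\pi'$ permutes $W$ and moves each of its elements by less than $g$. This leaves at most $\min\{t!,(2g)^t\}$ choices on $W$. Outside $W$, the number of choices is at most
$$\prod_{i=1}^s\ell(I_i)\le2^{(1-k)s'}\ell(P\setminus W)\le2^{(1-k)s'}(eb/p)^t\,\ell(P).$$
The first inequality applies Lemma C.1(ii) successively with $A=I_1\cup\dots\cup I_i$ and $B=I_{i+1}$. The second applies Lemma C.1(i) $t$ times and uses $p!/(p-t)!\ge(p/e)^t$.

By (13), this $W$ contributes at most
$$\min\{t!,(2g)^t\}\,(eb\lambda/p)^t\,(\lambda^h2^{1-k})^{s'}$$
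to the expectation, and only nonempty $W$ contribute. Put $\zeta=2egb\lambda/p$ and $\chi=p^2\lambda^h2^{1-k}$. For $p\ge p_0$ we have $\zeta\le4e\,p^{-1/60}\le1/2$ and $\chi\le1/p$.

At most $t+1$ sets of size $t$ have no interior component. Together, such sets contribute at most
$$\sum_{1\le t<60}(t+1)!\,(eb\lambda/p)^t+\sum_{t\ge60}(t+1)\zeta^t\le Cb\lambda/p.$$
Any other $W$ is specified by the lengths of its two end components, possibly zero, and by its $s'\ge1$ interior components, each of which has at most $p^2$ choices. These sets contribute at most $(1-\zeta)^{-2}\sum_{s'\ge1}\chi^{s'}\le C/p$. ∎

### C.2 Proof of Theorem 3.2

Both bounds are trivial for $p<p_0$ if $C$ is large, so let $p\ge p_0$.

**Part (i).** Fix $D$. For each $\pi$ of positive posterior probability, $\hat G_\pi$ has law $\mathbb P(G\mid\pi,D)$ under the randomization. Hence $\sum_\pi\mathbb P(\pi\mid D)f(\hat G_\pi)$ is unbiased for the posterior mean. The variables $f(\hat G_\pi)$ and $f(\hat G_{\pi'})$ are independent if $J(\pi,\pi')=\emptyset$, and their covariance is at most $M^2$ otherwise.

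Let $\mathcal S$ be the event in Assumption 3.1(a). A union bound for two independent posterior draws of $(\pi,G)$ shows that the variance is at most
$$M^2\Big(2\,\mathbb P(\mathcal S^c\mid D)+\sum_{j,U}\mathbb P(U_j(\pi)=U,\ \mathcal S\mid D)^2\Big).$$
Since $\pi$ and $D$ are independent given $G$, Jensen's inequality bounds the mean of the last sum by
$$\mathbb E\Big[\mathbf 1_{\mathcal S}\sum_{j,U}\mathbb P(U_j(\pi)=U\mid G)^2\Big].$$
The inner sum is the mean of $|J|$ for two independent uniform orders of $G$. As $|J|\le\mathbf 1\{J\ne\emptyset\}2^{|J|}$, Lemma 3.4 with $\kappa_j=\lambda=2$ bounds it by $Cb/p$ on $\mathcal S$. Cauchy–Schwarz now gives (i).

**Part (ii).** For arbitrary tests, with $\pi'$ uniform on $\mathcal L(G)$ and $J=J(\pi,\pi')$, define
$$V(\pi,G,D)=\mathbb E_{\pi'}\Big[\mathbf 1\{J\ne\emptyset\}\prod_{j\in J}\frac1{q_j(S_j\mid U_j(\pi))}\Big].$$
This is infinite when $q(G\mid\pi)=0$.

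**Lemma C.2.** *For every $v>0$, the approximation (6) satisfies $\mathrm{err}\le2\,\mathbb P(V>v)+\sqrt v$.*

*Proof.* Fix $D$. Let $Z_{\pi,G}=\mathbf 1\{\hat G_\pi=G\}/q(G\mid\pi)$, with $0/0=0$. The law (6) is the normalization of
$$T(G)=\frac{\mathbb P(G\mid D)}{\ell(G)}\sum_{\pi\in\mathcal L(G)}Z_{\pi,G}.$$
Let $T_1(G)$ collect the terms with $V\le v$, and put $T_2=T-T_1$. Taking expectations over the table,
$$\sum_G\mathbb ET_2(G)\le\mathbb P(V>v\mid D),\qquad\sum_G\big|\mathbb ET_1(G)-\mathbb P(G\mid D)\big|=\mathbb P(V>v\mid D).$$
For two terms of $T_1(G)$, independence of the table entries gives
$$\operatorname{Cov}(Z_{\pi,G},Z_{\pi',G})=\prod_{j\in J(\pi,\pi')}\frac1{q_j(S_j\mid U_j(\pi))}-1.$$
Thus $\operatorname{Var}T_1(G)\le v\,\mathbb P(G\mid D)^2$. Summing over $G$, we obtain
$$\mathbb E\|T-\mathbb P(\cdot\mid D)\|_1\le2\,\mathbb P(V>v\mid D)+\sqrt v.$$
Normalizing $T$ at most doubles its $\ell_1$ distance from a probability vector, and total variation is half of the $\ell_1$ distance. Averaging over $D$ completes the proof. ∎

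Let $q_j^\circ$ be the distribution (5) for the exhaustive tests with $L=\log p$. We may assume $u\le1/10$ and $\mu\le1/(48d)$, since otherwise the claimed bound exceeds one. By Lemmas A.2 and A.3, outside an event of probability
$$\eta+Cd^4\sqrt{a\log p/n}+5/p,$$
the event $\mathcal S$ occurs and $q^\circ$ satisfies the bound (12) on every window.

To pass to the calibrated tests, put
$$\Phi_j=\frac{q_j^\circ(S_j\mid U_j(\pi))}{q_j^*(S_j\mid U_j(\pi))}.$$
Given $(\pi,D)$, the true parent sets are independent with laws $q_j^*(\cdot\mid U_j(\pi))$. So the $\Phi_j$ are conditionally independent with means at most one, and
$$\mathbb P\Big(\prod_{j\in I}\Phi_j>(p^{1/4}/2)^{|I|}\ \Big|\ \pi,D\Big)\le(2p^{-1/4})^{|I|}.$$
The sum of these probabilities over all windows is at most $Cp^{-1/4}$.

Outside all the exceptional events, every window therefore satisfies
$$\prod_{j\in I}\frac1{q_j^*(S_j\mid U_j(\pi))}\le(2p^{1/12})^{|I|}(p^{1/4}/2)^{|I|}=p^{|I|/3}.$$
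Lemma 3.4 with $\lambda=p^{1/3}$ then gives $V\le Cp^{-1/2}$. Since (6) equals (4) for calibrated tests, Lemma C.2 proves (ii). ∎

### C.3 Proof of Theorem 3.3

Draw $(\pi,G)$ from the posterior. Given the data and the table, $(G,\hat G_\pi)$ is a coupling of the posterior with (4). Hence $\mathrm{err}\le\mathbb P(\hat G_\pi\ne G)$. For deterministic tests, (6) is the posterior conditioned on $\{\hat G_\pi=G\}$, so it obeys the same inequality.

Because $\pi\in\mathcal L(G)$, each of the $\binom p2$ tests has $z=0$ if its arrow is absent and $|z|\ge2t$ if it is present. An error therefore requires $|\hat z-z|\ge t$. Lemma A.1 and a union bound give the first inequality of the theorem. The second follows from
$$\cosh^2t=\frac{1+(1-r^2)^{-1/2}}2\ge\frac{1+e^{r^2/2}}2\ge e^{r^2/4}.$$
Given $(\pi,D)$, the calibrated minimal I-MAP has the same law as $G$. The two therefore differ from the thresholded graph with equal probability, which gives the factor two.

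For the lower bound, give probability $1/2$ to the empty graph with $\Sigma=I$. Give probability $1/2$ to $1\to2$ with $\Sigma_{11}=\Sigma_{22}=\cosh2t$ and $\Sigma_{12}=\sinh2t$. If the arrow has posterior probability $x$, the two orders have posterior probabilities $(1\pm x)/2$. So (4) assigns the graph $1\to2$ a probability in $\{0,(1-x)/2,(1+x)/2,1\}$. For $x\ge1/2$, each of these values is at distance at least $(1-x)/2$ from $x$. Thus
$$\mathrm{err}\ge\tfrac14\,\mathbb P(x\ge1/2\mid G\text{ empty}).$$
The event $x\ge1/2$ says that the log likelihood ratio is nonnegative. Under the empty graph, the log likelihood ratio of one observation has moment generating function
$$s\mapsto\{1+2s(1-s)(\cosh2t-1)\}^{-1/2}.$$
Its minimum is $1/\cosh t$, attained at $s=1/2$. By Cramér's theorem, the probability above is $(\cosh t)^{-n-o(n)}$. ∎

### C.4 Proof of Theorem 4.1

We may again assume $p\ge p_0$.

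(i) We may also assume $m\ge d$, $u\le1/10$ and $\mu\le1/(48d)$, since the bound is otherwise trivial. Apply Lemmas A.2 and A.3 to the fast tests. Outside an event of probability
$$\eta+Cd^{5/2}\sqrt a\,\log(2b)\,\nu^{-1/5}+5/p,$$
the event $\mathcal S$ occurs and the bound (12) holds on every window. As $2p^{1/12}\le p^{1/3}$, Lemma 3.4 gives $V\le Cp^{-1/2}$. Lemma C.2, which does not use modularity, completes the proof.

(ii) For large $C_0$, the choice of $\nu$ ensures $m\ge d$, $u\le1/10$ and $\mu\le1/(48d)$. With separate tables, the covariances in the proof of Lemma C.2 vanish unless $\pi=\pi'$. That lemma therefore holds with $V=1/\{\ell(G)q(G\mid\pi)\}$.

Outside an event of probability $\eta+4e^{-n/\nu}+\exp\{-p/(128b^4)\}$, both $\mathcal S$ and $\mathcal R$ occur and $[p]$ is not crowded. Lemma C.1(i) then gives $\ell(G)\ge(p/(eb))^p$. Together with (12), this yields
$$V\le(2eb\,p^{-11/12})^p\le e^{-2p}.$$
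Apply Lemma C.2 with $v=e^{-2p}$, and use $b^4\le p^{1/5}$. ∎

### C.5 Proof of Proposition 5.1

Drawing independent entries on first use is equivalent to drawing the whole table in advance. The proposal is symmetric, so the Metropolis rule gives detailed balance for $w$. If $\psi>0$, all weights are positive. The chain is then irreducible because adjacent transpositions connect all permutations, and it is aperiodic because it is lazy.

An adjacent transposition changes only two sets $U_j(\pi)$. For each, forward selection takes at most $p$ Schur complement updates of cost $O(p^2)$. The Fisher statistics require one matrix inverse, and a local BGe score requires two determinants. All of this costs $O(p^3)$, as does drawing from (5) and evaluating it. ∎

### C.6 Proof of Proposition 6.1

Given $\pi$, the pairs and their data are independent, and each pair has an arrow with probability $1/2$. The best estimator therefore treats the pairs separately. Let $P_0$ and $P_1$ be the laws of the data for one pair without and with the arrow. Let $P_1'$ be the second law conditioned on $|\xi|\le n^{-1/2}$, an event of probability at least $0.68/\sqrt n$.

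The data column of the earlier vertex has expected squared norm at most $3n$. By the chain rule and data processing,
$$\mathrm{KL}(P_1'\,\|\,P_0)\le\mathrm{KL}(\chi^2_{a+1}\,\|\,\chi^2_a)+\frac3{2a}\le\frac18+\frac12.$$
For the first term we used Taylor's theorem and the fact that the second derivative of the log-gamma function is below one on $[3/2,\infty)$. Pinsker's inequality gives $\|P_1'-P_0\|_{TV}\le0.56$. The error probability on one pair is thus at least
$$\frac12\int\min(dP_0,dP_1)\ge\frac12\cdot\frac{0.68}{\sqrt n}\cdot0.44\ge\frac1{7\sqrt n}.$$
Multiplying the success probabilities proves the claim. ∎

### C.7 Proof of Proposition 6.2

Split $[p]$ into six equal layers. Join each of the $15$ pairs of layers by an independent uniform perfect matching, directed toward the higher layer. Every degree is $5$. A vertex in layer $k$ is comparable with at most $2^{k-1}+2^{6-k}-1\le32$ vertices, itself included. The prior is uniform on $N=((p/6)!)^{15}$ DAGs, and
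$$\log(N/p!)=\tfrac32p\log p-O(p).$$

We have $\mathbb E\Sigma_{jj}\le3$ from the proof of Lemma A.2, and $\mathbb E\sigma_j^{-2}\le8/3$ from (3). The mutual information therefore satisfies
$$I(G;D)\le n\,\mathbb E\,\mathrm{KL}\big(N(0,\Sigma)\,\|\,N(0,I)\big)=\frac n2\sum_j\mathbb E\big[\Sigma_{jj}-1-\log\sigma_j^2\big]\le\tfrac32np.$$
By Fano's inequality for lists of size $p!$, for large $p$ the true DAG lies in the support of the approximation with probability at most
$$\frac{I(G;D)+\log2}{\log(N/p!)}\le\frac{Cn}{\log p}.$$
The total variation error is at least the posterior mass outside that support, which proves the claim for large $p$. For bounded $p$, it holds after enlarging $C$. ∎
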